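# Learning Formulas Beyond Finite Variable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of first-order sentences from labeled finite relational structures when the hypothesis class restricts the shape of a sentence but not its number of variables. We completely classify the prenex classes, without negation or equality, that are given by a set of quantifier prefixes and a set of $\wedge/\vee$ shapes for the matrix. Realizability is decidable exactly when the prefixes have bounded alternation or the shapes are *tame*. Tame shapes express either all monotone functions, or just the CNFs and DNFs of some fixed widths together with what finitely many further shapes express. With negation, equality and arbitrary prefixes, we show that learning $k$-clause CNF, $k$-term DNF and $k$-term pseudo-DNF is decidable for $k=1$ and undecidable for every $k\ge2$. Finally, given any regular grammar of shapes and a bound on alternation, we show that realizability is decidable and Tower-complete.

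## 1 Introduction

An exact learner receives positive and negative structures and a class of sentences. It must find a sentence of the class that agrees with the labels, or report that there is none. Krogmeier and Madhusudan [2022] showed that this is possible for every regular grammar of first-order sentences with a fixed number of variables. Their algorithm evaluates formulas with a tree automaton, and the variable bound keeps the automaton finite.

A learner often has no such bound. Tools for invariant inference fix a format for the quantifier-free part of a sentence and try longer and longer quantifier prefixes [Koenig et al. 2020, 2022]. Each prefix gives a finite problem, but it is unclear when the search can stop. The failure of the automaton does not settle this, since learning is decidable for some classes with unboundedly many variables, such as quantified conjunctions [Chen et al. 2015]. We ask which restrictions make learning decidable once the variable bound is removed.

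*A Classification of Prenex Classes.* Our main result (Theorem 2) answers this question for every class of negation-free, equality-free prenex sentences given by a set of prefixes and a set of matrix shapes. There are only two sources of decidability. One is bounded quantifier alternation. The other is that the matrices are unrestricted, or form a union of all CNFs of some width, all DNFs of some width, and finitely many further shapes. Every other class is undecidable over a fixed signature. For example, quantified conjunctions of atoms become undecidable when a single conjunct may be a disjunction of two atoms.

*Formats Used in Invariant Inference.* The three matrix formats discussed by Koenig et al. [2022] allow negation and equality. With arbitrary prefixes, we show that each is undecidable as soon as it has two clauses or terms (Theorem 14). In particular, no algorithm decides whether a sample is separated by a prenex sentence whose matrix is one implication between two conjunctions of literals.

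*Bounded Alternation.* For any regular grammar of shapes, prenex or not, a bound on alternation can replace the bound on variables (Theorem 4). With the bound in the input, the problem is Tower-complete (Theorem 10).

*Technique.* We compile a Turing machine into two finite structures whose elements have a visible and a hidden part. If the machine accepts, a very simple sentence separates them. Otherwise no sentence from a much larger class does. We then show that every class outside the decidable cases can be forced into this gap by further examples.

## 2 Examples

### 2.1 Example 1: One Implication

The sentence
$$\forall v\,\exists q\,\forall n.\ \big(\mathit{decided}(v)\wedge \mathit{member}(n,q)\big)\rightarrow\big(\mathit{voted}(n,v)\wedge\mathit{alive}(n)\big)$$
is typical of protocol invariants. Its matrix is an implication between conjunctions. Among sentences of this form, Theorem 4 decides whether a sample has a separator with, say, three quantifier blocks of any length. Theorem 14 shows that the question is undecidable if the number of blocks is free.

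### 2.2 Example 2: Decidability Is Not Monotone

Let $M_p$ allow any conjunction of clauses of width $p$. Let $M_p'$ also allow one clause of width $p+1$. In expressive power,
$$M_1\subset M_1'\subset M_2\subset M_2'\subset\cdots.$$
With arbitrary prefixes, every $M_p$ is decidable and every $M'_p$ is undecidable.

### 2.3 Example 3: Why Variables Cannot Be Reused

Consider a fragment $\exists x\,\forall y\,\exists x'.\ \mathit{Diff}(x,y)\vee(\mathit{Ch}(x,y,x')\wedge\cdots)$. The atom $\mathit{Diff}$ says that $x$ and $y$ have different visible values. To falsify the formula, $y$ must copy the value of $x$, but its hidden part is free. The atom $\mathit{Ch}$ requires equal visible values and computes $x'$ from $x$ and a bit hidden in $y$. Thus $y$ supplies one input bit, which can be used only together with the value of $x$. Further bits need further variables, and these bits will address the tape of a Turing machine.

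## 3 Background

### 3.1 Logic

Signatures are finite and relational. Structures are finite and nonempty. Until §8, formulas are built from relational atoms, $\top$ and $\bot$ using $\wedge,\vee,\exists,\forall$. Negated atoms and equality can be supplied as additional relations of the examples, so our algorithms cover them too.

We use the evaluation game for prenex sentences. Eve chooses the existential variables, Adam chooses the universal ones, and Eve wins if the matrix holds.

### 3.2 Shapes and Grammars

The *shape* of a formula is its parse tree with all variable names erased. A *shape grammar* is a regular tree grammar of shapes. It admits every sentence whose shape it generates. The *alternation* of a formula is the largest number of blocks of like quantifiers along a branch.

We use the following result.

**Theorem 1** (Krogmeier and Madhusudan [2022]). *Given positive and negative structures and a regular tree grammar of first-order formulas over $k$ variables, one can decide whether the grammar contains a separating sentence, and construct one if so. The time is elementary in $k$ and the input size.*

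### 3.3 Prenex Classes

A *prefix* is a word over $\{\exists,\forall\}$. A *matrix shape* is a binary tree with inner nodes $\wedge,\vee$ and leaves $\bullet$. Let $\Pi$ and $M$ be nonempty sets of prefixes and of matrix shapes. The class $[\Pi,M]$ consists of the prenex sentences with a prefix in $\Pi$ whose matrix is obtained from a shape in $M$ by replacing each leaf with an atom, $\top$ or $\bot$.

Write $\langle M\rangle$ for the monotone Boolean functions obtained by replacing leaves with propositional variables or constants. This set is closed under *projections*, that is, substitutions of variables and constants for variables.

A *clause* is a disjunction and a *cube* is a conjunction. Let $\mathrm{CNF}_p$ consist of the constants and the conjunctions of clauses of at most $p$ variables. Define $\mathrm{DNF}_q$ dually. A *prime clause* of a function is a minimal clause that it implies. A prime clause is a projection of the function: set all other variables to true.

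Exchanging $\wedge$ with $\vee$ and $\exists$ with $\forall$ gives the *dual* class. It has an equivalent learning problem, obtained by complementing all relations and exchanging the labels.

## 4 Realizability and Synthesis Problems

A *sample* is a pair $(\mathit{Pos},\mathit{Neg})$ of finite sets of structures over a common signature. A *separator* is a sentence true in all of $\mathit{Pos}$ and false in all of $\mathit{Neg}$. For recursively enumerable classes, synthesis reduces to realizability by enumeration, so we concentrate on realizability.

> **Problem 1: realizability for $[\Pi,M]$.**
> **Input:** a sample.
> **Output:** whether it has a separator in $[\Pi,M]$.

> **Problem 2: realizability with bounded alternation.**
> **Input:** a sample, a shape grammar $G$, and a number $d$ in unary.
> **Output:** whether $G$ admits a separator of alternation at most $d$.

Call $M$ *tame* if $\langle M\rangle$ contains all monotone functions, or if
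$$\langle M\rangle=\mathrm{CNF}_p\cup\mathrm{DNF}_q\cup\langle F\rangle$$
for some $p,q\ge0$ and some finite set $F$ of shapes.

**Theorem 2** (Classification). *Realizability for $[\Pi,M]$ is decidable if and only if $\Pi$ has bounded alternation or $M$ is tame. In every other case it is undecidable over a fixed signature that depends only on $M$.*

The sets $\Pi$ and $M$ need not be regular, or even computable. Quantifiers may be vacuous and subformulas may be constant. So we can close $\Pi$ under subsequences, and $M$ under replacing a subtree by one of its children, without changing what is expressible. By the theorems of Higman [1952] and Kruskal [1960], the closed sets are described by finitely many forbidden subwords and embedded trees. Hence they are regular. **From now on $\Pi$ and $M$ are closed in this way.** In particular, if $\Pi$ has unbounded alternation, then it contains every prefix.

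We prove the decidable half in §5 and the undecidable half in §6 and §7.

## 5 Solving Realizability and Synthesis

### 5.1 Bounded Alternation

Suppose the sample has $m$ structures of size at most $n$. Put $k_0=0$ and $k_{i+1}=k_i+n^{m\,n^{k_i}}$.

**Lemma 3.** *Every separator of alternation at most $d$ can be replaced by one of the same shape with at most $k_d+1$ variables.*

*Proof.* Among the separators of this shape with distinct bound variables, take one with the fewest nonvacuous quantifiers. In each positive structure, fix Skolem functions witnessing its truth. The function for an existential variable takes as arguments the nonvacuous universal variables above it.

Suppose that $x$ lies above $x'$ in one existential block of a branch, that both are nonvacuous, and that they have the same Skolem function in every positive structure. Replace the occurrences of $x'$ in atoms by $x$. The same Skolem functions witness the new sentence in the positive structures. The new sentence implies the old one, so it is false in the negative structures. This contradicts minimality.

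Hence an existential block below at most $k_i$ nonvacuous quantifiers has at most $n^{m\,n^{k_i}}$ nonvacuous quantifiers. The dual argument, using the negative structures, applies to universal blocks. So each branch has at most $k_d$ nonvacuous quantifiers. Name them by their position on the branch, and use one more name for all vacuous quantifiers. ∎

Now expand $G$ into a grammar over $k_d+1$ variables. Its nonterminals record the names in scope, the number of blocks so far, and the last quantifier. Theorem 1 gives the following.

**Theorem 4.** *Problem 2 is decidable, and a separator can be synthesized, in time bounded by a tower of exponentials of height $O(d)$ in the input size.*

### 5.2 Tame Matrices

Assume that all prefixes are allowed. A union of classes has a separator exactly when one of its members does, so we treat the parts of a tame class separately. The first two constructions are essentially those of Chen et al. [2015] and Madelaine and Martin [2018].

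*Bounded width.* For $\mathrm{CNF}_p$, add a relation for each disjunction of at most $p$ relation symbols on disjoint argument lists. Apart from $\bot$, the sentences become quantified conjunctions of atoms. These are preserved by direct products and by surjective homomorphisms. If $\mathit{Pos}$ is empty, then $\bot$ separates. Otherwise let $P$ be the product of the positive structures and a two-element structure with full relations.

For $B\in\mathit{Neg}$, let $C=P^I$, where $I$ is the set of maps $B\to P$. The elements $\pi_b\in C$ defined by $\pi_b(u)=u(b)$ are distinct. Let $\chi_B$ be the conjunction of all facts of $C$, with the $\pi_b$ quantified universally and then all other elements quantified existentially.

The sentence $\chi_B$ holds in $P$: when Adam plays $u\in I$, Eve projects to coordinate $u$. So it holds in every positive structure. If it holds in $B$, then setting $\pi_b=b$ yields a surjective homomorphism $C\to B$. In that case every quantified conjunction true in $\mathit{Pos}$ is true in $B$. Thus a separator exists exactly when $\bigwedge_B\chi_B$ is one. The case of $\mathrm{DNF}_q$ is dual.

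*All monotone functions.* For $A\in\mathit{Pos}$ and $B\in\mathit{Neg}$, let
$$\chi_{A,B}=\exists (x_a)_{a\in A}\ \forall (y_b)_{b\in B}\ \bigvee_{u:B\to A}\delta_u,$$
where $\delta_u$ is the conjunction of the atoms true in $A$ under $x_a\mapsto a$, $y_b\mapsto u(b)$. This sentence holds in $A$. Suppose it holds in $B$ with witnesses $e(a)$. Setting $y_b=b$ gives a map $u$ such that the relation
$$\{(a,e(a)) : a\in A\}\cup\{(u(b),b): b\in B\}$$
preserves atoms from $A$ to $B$. This relation covers both domains, so by induction every sentence true in $A$ is true in $B$. Thus a separator exists exactly when $\bigvee_A\bigwedge_B\chi_{A,B}$ is one.

*Finitely many shapes.* Over a given signature there are only finitely many sentences, up to renaming and vacuous quantifiers.

Together with Theorem 4 and the regularity of $\Pi$ and $M$, this proves:

**Theorem 5.** *Realizability for $[\Pi,M]$ is decidable if $\Pi$ has bounded alternation or $M$ is tame.*

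## 6 Lower Bounds

Throughout, $T$ is a deterministic Turing machine with a one-way infinite tape over $\{0,1\}$, initially all $0$. Put $K_0=1$ and $K_{\ell+1}=2^{K_\ell}$.

### 6.1 Programs with Input Bits

An *algebra with choice* has a finite set $D$, finitely many operations on $D$, a map $\mathit{ch}:D\times\{0,1\}\to D$, and a set of goal values. A *program* is a sequence of instructions
$$x_i:=f(x_{j_1},\dots,x_{j_r})\qquad\text{or}\qquad x_i:=\mathit{ch}(x_j,b_i),$$
where the arguments are earlier variables and each choice instruction has its own input bit $b_i$. One variable is the output. The program is *valid* if its output is a goal value for all inputs. Its *depth* is the largest number of choice instructions on a dependency path.

The existence of a valid program is undecidable; this is essentially a result of Filipe et al. [2022]. We give a construction that also controls depth.

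**Lemma 6.** *From $T$ one can compute an algebra with choice, over a fixed list of operation symbols, with the following properties. If $T$ accepts within $K_d$ cells, there is a valid program of depth at most $d$. If $T$ does not accept, there is no valid program.*

*Proof.* Let $\mathrm{clamp}(z)=\max(-1,\min(2,z))$. A *pointer* is a triple $P=(o,\mathit{first},\mathit{last})\in\{-1,0,1,2\}\times\{0,1\}^2$. Let $P_0=(0,1,1)$. Write $P\prec P'$ if $\mathit{last}(P)=0$ and $o(P)=1\Leftrightarrow o(P')=0$. For bits $b,a$, put
$$P\cdot(b,a)=\big(\mathrm{clamp}(2o+b-a),\ \mathit{first}\wedge[a=0],\ \mathit{last}\wedge[a=1]\big).$$

The set $D$ consists of an element $\mathit{err}$ and four disjoint sorts: pointers $P$, digits $\langle P,b\rangle$, scans $\langle P,Q\rangle$ and configurations $\langle P,u,b\rangle$. Here $Q$ is a pointer, $b$ is a bit and $u$ is a state of $T$. The goal values are the configurations with an accepting state. The operations are as follows, for $a\in\{0,1\}$. They return $\mathit{err}$ in all unlisted cases.

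| Operation | Result | Condition |
|---|---|---|
| constant | $P_0$ | |
| $\mathit{ch}(P,b)$ | $\langle P,b\rangle$ | |
| $\mathit{begin}_a(\langle P,b\rangle)$ | $\langle P,P_0\cdot(b,a)\rangle$ | $\mathit{first}(P)=1$ |
| $\mathit{extend}_a(\langle P,Q\rangle,\langle P',b\rangle)$ | $\langle P',Q\cdot(b,a)\rangle$ | $P\prec P'$ |
| $\mathit{end}(\langle P,Q\rangle)$ | $Q$ | $\mathit{last}(P)=1$ |
| $\mathit{init}(P)$ | $\langle P,u_0,0\rangle$ | $\mathit{first}(P)=1$ |
| $\mathit{move}_a(\langle P,u,b\rangle,P')$ | $\langle P',u',b'\rangle$ | see below |

Here $u_0$ is the initial state. For $\mathit{move}_a$, suppose that $T$, in state $u$ and reading $a$, writes $a'$ and enters $u'$. We require $P\prec P'$ for a right move and $P'\prec P$ for a left move. If $o(P)=0$, we require $b=a$ and put $b'=a'$. Otherwise $b'=b$.

Let $J$ be the set of sequences $j=(j_0,j_1,\dots)$ with $0\le j_\ell<K_\ell$. Write $j_{\ell+1}$ with $K_\ell$ binary digits, most significant first, and let $j_{\ell+1}[i]$ be digit $i$, counting from $0$. A *word* is a function $J\to D$. Operations act on words pointwise. For $0\le i<K_\ell$, the following words are *good*:

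- the pointer word $P_{\ell,i}=(\mathrm{clamp}(j_\ell-i),[i=0],[i=K_\ell-1])$;
- the digit word $\langle P_{\ell,i},j_{\ell+1}[i]\rangle$;
- the scan words $\langle P_{\ell,i},\,P_0\cdot(j_{\ell+1}[0],a_0)\cdots(j_{\ell+1}[i],a_i)\rangle$, for all bits $a_0,\dots,a_i$;
- the configuration words $\langle P_{\ell,i},u,w(j_\ell)\rangle$, where $T$ reaches state $u$, head position $i$ and tape $w$ within the first $K_\ell$ cells.

Note that $P_{0,0}$ is the constant $P_0$. The relation $P_{\ell,i}\prec P_{\ell',i'}$ holds everywhere exactly when $\ell'=\ell$ and $i'=i+1$. Indeed, it requires $i+1<K_\ell$ and the equality of the sets $\{j: j_\ell=i+1\}$ and $\{j: j_{\ell'}=i'\}$.

In a scan, a difference that is at most $-1$ or at least $2$ stays so when further digits are appended. Intermediate clamping therefore loses nothing, and $\mathit{end}$ turns a complete scan into $P_{\ell+1,e}$, where $e$ has digits $a_0a_1\cdots$. Finally, $\mathit{move}_a$ gives $\mathit{err}$ at $j_\ell=i$ unless $a$ is the scanned symbol. It follows that any operation other than $\mathit{ch}$, applied to good words, gives a good word or a word containing $\mathit{err}$.

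Now take any program, and choose its inputs as functions of $j$. If the argument of a choice instruction has the word $P_{\ell,i}$, its input is $j_{\ell+1}[i]$. Otherwise its input is $0$. Since $\mathit{err}$ propagates, every variable has a good word or a word containing $\mathit{err}$. If the program is valid, its output is a good configuration word with an accepting state. So $T$ accepts.

Conversely, let $T$ accept within $K_d$ cells. For $\ell=0,\dots,d-1$, compute each digit word of level $\ell$ by exactly one choice instruction, and then all pointer words of level $\ell+1$ by scans. Then follow the computation of $T$ at level $d$. The inputs are exactly the digits of $j_1,\dots,j_d$, so every input assignment comes from some $j$. The program is therefore valid, and its depth is at most $d$. ∎

For $d\ge1$, we add unused instructions so that this program mentions $\mathit{ch}$ and every operation.

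### 6.2 Two Structures

The *step symbols* are a symbol $R_f(\bar x,x')$ for each operation $f$, together with $\mathit{Ch}(x,y,x')$ and $\mathit{Goal}(x)$. The middle position of $\mathit{Ch}$ is the *input position*. All other positions are *data positions*.

We define structures $A^\circ$ and $B^\circ$ on $D\times\{0,1,*\}$. We call the two components $\mathit{val}$ and $\mathit{hid}$. An element is *marked* if its $\mathit{hid}$ is $1$.

| Atom | Condition in $A^\circ$ | Condition in $B^\circ$ |
|---|---|---|
| $R_f(\bar x,x')$ | $\mathit{val}\,x'=f(\mathit{val}\,\bar x)$ | if all of $\bar x$ are marked, so is $x'$ |
| $\mathit{Ch}(x,y,x')$ | $\mathit{val}\,y=\mathit{val}\,x$ and $\mathit{val}\,x'=\mathit{ch}(\mathit{val}\,x,\mathit{hid}\,y)$ | if $x$ is marked and $\mathit{hid}\,y=*$, then $x'$ is marked |
| $\mathit{Goal}(x)$ | $\mathit{val}\,x$ is a goal value | $x$ is unmarked |

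In $A^\circ$, every atom also requires $\mathit{hid}=*$ in all its data positions, and $\mathit{ch}$ reads $*$ as $0$.

The next lemma is the core of the reduction. It says that one of the players can settle any set of step atoms before the game begins.

**Lemma 7.** *Suppose $T$ does not accept. Let $\beta$ be a conjunction of step atoms whose variables are divided into universal and existential ones. Then one of the following holds.*

1. *Some choice $\theta$ of hidden parts for the universal variables makes $\beta$ false in $A^\circ$, whatever the remaining components are.*
2. *Some choice $\eta$ of hidden parts for the existential variables makes $\beta$ true in $B^\circ$, whatever the remaining components are.*

*Proof.* If a universal variable occurs in a data position, then $\theta\equiv0$ gives (1). Assume that none does.

Define the *derivable* variables inductively. The variable $x'$ is derivable if $\beta$ contains $R_f(\bar x,x')$ with all of $\bar x$ derivable, or contains $\mathit{Ch}(x,y,x')$ with $x$ derivable and $y$ universal. Let $\eta$ be $1$ on derivable variables and $0$ on the other existential variables. Then all $R_f$ and $\mathit{Ch}$ atoms hold in $B^\circ$. So (2) holds unless $\beta$ contains $\mathit{Goal}(z)$ with $z$ derivable.

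In that case, list the derivable variables in order of derivation, each with one atom that derives it. We turn the list into a program with output $z$.

- An atom $R_f(\bar x,x')$ becomes $x':=f(\bar x)$.
- The first listed atom $\mathit{Ch}(x_0,y,x_0')$ with input $y$ becomes $x_0':=\mathit{ch}(x_0,b_y)$.
- For a later listed atom $\mathit{Ch}(x,y,x')$ with the same $y$, we treat $x'$ as another name for $x_0'$.

By Lemma 6 this program is not valid. Let $\theta(y)=b_y$ be inputs on which it fails.

Suppose an assignment extending $\theta$ satisfies $\beta$ in $A^\circ$. By induction, each derivable variable has the value that the program computes. For a later $\mathit{Ch}$ atom, this holds because $\mathit{val}\,x=\mathit{val}\,y=\mathit{val}\,x_0$, and hence $\mathit{val}\,x'=\mathit{val}\,x_0'$. So $\mathit{Goal}(z)$ fails, a contradiction. Thus (1) holds. ∎

### 6.3 Amplifying the Gap

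For $c\ge1$, the structures $A_c$ and $B_c$ have domain $(D\times\{0,1,*\})^c\times\{0,1\}^2$. The last two components are the *flag* and the *switch*. The *visible part* of an element is everything except its $c$ hidden parts. A *visible condition* is one that depends only on visible parts, in the same way in both structures. We freely add visible conditions as relations. One of them is $\mathit{Diff}(x,y)$, which says that the value tuples of $x$ and $y$ in $D^c$ differ.

For each $c$-tuple of step symbols there is a *bundle symbol*, whose argument list concatenates theirs. A bundle atom is thus a $c$-tuple of step atoms.

- In $A_c$, it holds if in **every** coordinate all its step atoms hold in $A^\circ$.
- In $B_c$, it holds if in **some** coordinate all its step atoms hold in $B^\circ$.

Let $\tau_0$ be the set of bundle symbols.

**Lemma 8.** *If $T$ accepts within $K_d$ cells, where $d\ge1$, then some sentence $\bar Q(\gamma\vee\beta)$ is true in $A_c$ and false in $B_c$. Here $\bar Q\in\exists^*(\forall^*\exists^*)^d$, the formula $\gamma$ is a nonempty disjunction of $\mathit{Diff}$ atoms, and $\beta$ is a conjunction of bundle atoms that uses every symbol of $\tau_0$.*

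*Proof.* Take the valid program of Lemma 6. Quantify its variables existentially in order of depth. Before the variables of depth $e$, quantify universally one variable $y_i$ for each choice instruction $x_i:=\mathit{ch}(x_j,b_i)$ of depth $e$.

Let $\gamma$ be the disjunction of the corresponding atoms $\mathit{Diff}(x_j,y_i)$. Form one step atom for each instruction, and a $\mathit{Goal}$ atom for the output. Let $\beta$ contain all $c$-tuples of these atoms.

In $A_c$, Eve runs the program in each coordinate, reading inputs from the $y_i$ and choosing hidden parts $*$. If $\gamma$ is false, then $\beta$ holds because the program is valid.

In $B_c$, Adam gives $y_i$ the values of $x_j$ and hidden parts $*$. Then $\gamma$ is false. In each coordinate some step atom fails, since otherwise marks would propagate to the output. The bundle made of one failing atom for each coordinate is false. ∎

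A *guarded list* is built from $\top$ or $\bot$ by repeatedly applying
$$X\mapsto\nu\vee X,\qquad X\mapsto \nu\wedge X,\qquad X\mapsto b\wedge X,$$
where $\nu$ is any visible condition and $b$ is any bundle atom.

**Lemma 9.** *Suppose $T$ does not accept. Consider a prenex sentence whose matrix is a monotone combination of visible conditions and at most $c$ guarded lists. If it is true in $A_c$, then it is true in $B_c$.*

*Proof.* We devote coordinate $i$ to the $i$-th list. Let $b_1,b_2,\dots$ be the bundle atoms of that list, outermost first. Take the largest $\ell$ such that the step atoms of $b_1,\dots,b_\ell$ satisfy alternative (2) of Lemma 7, with witness $\eta_i$. If $b_{\ell+1}$ exists, then the step atoms of $b_1,\dots,b_{\ell+1}$ satisfy alternative (1), with witness $\theta_i$. Otherwise choose $\theta_i$ arbitrarily.

Eve plays in $B_c$ while simulating her winning strategy in $A_c$. She transfers each of Adam's moves to $A_c$ with the same visible part and with hidden parts $\theta_1,\dots,\theta_c$. She transfers each of her replies to $B_c$ with the same visible part and with hidden parts $\eta_1,\dots,\eta_c$. The two plays agree on all visible conditions.

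Suppose the $i$-th list is true in the play on $A_c$. Evaluate it from the outside. The evaluation succeeds before passing $b_{\ell+1}$, since $\theta_i$ prevents $b_1,\dots,b_{\ell+1}$ from all being true. In $B_c$, the atoms $b_1,\dots,b_\ell$ are true in coordinate $i$, so the same evaluation succeeds. By monotonicity, the matrix holds in $B_c$. ∎

**Theorem 10.** *Problem 2 is Tower-complete under elementary reductions. Hardness holds for a fixed signature and grammar, with one positive and one negative structure.*

*Proof.* Membership is Theorem 4. Given a machine and a number $e$ in unary, deciding whether the machine accepts within $K_e$ cells is Tower-hard [Schmitz 2016]. Let $T$ mark out that much space, simulate the machine, and reject on overflow. Then $T$ uses at most $K_d$ cells, for some $d$ polynomial in the input size.

Take the sample $(\{A_1\},\{B_1\})$, the alternation bound $2d+1$, and the grammar of prenex sentences $\bar Q(\gamma\vee\beta)$, where $\gamma$ is a clause of $\mathit{Diff}$ atoms and $\beta$ is a cube of bundle atoms. Each such matrix is a guarded list, so Lemmas 8 and 9 apply. ∎

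### 6.4 Removing the Long Clause

Many classes have no room for $\gamma=\bigvee_{i=1}^m\mathit{Diff}(x_i,y_i)$. We can compute it in flags instead. Let $\mathit{Zero}$ and $\mathit{One}$ test the flag. Let $\mathit{Acc}(z,x,y,z')$ say that $\mathit{flag}\,z'=\mathit{flag}\,z\vee\mathit{Diff}(x,y)$. Put
$$\kappa=\mathit{Zero}(z_0)\wedge\bigwedge_{i=1}^m\mathit{Acc}(z_{i-1},x_i,y_i,z_i).$$

For each $R\in\tau_0$, add a *switched* symbol $R'(t,\bar x)$, meaning "$\mathit{switch}\,t=0$ or $R(\bar x)$". Let $\beta^t$ be $\beta$ with every atom switched by $t$. Let $\tau_1$ consist of $\mathit{Zero}$, $\mathit{Acc}$ and the switched symbols. Finally, define two *link* relations:
$$U^\vee(z,t)=\mathit{flag}\,z\vee\mathit{switch}\,t,\qquad U^\wedge(z,t)=\mathit{flag}\,z\wedge\mathit{switch}\,t.$$

The formula $\kappa$ is always satisfiable and forces the flag of $z_m$ to equal the truth value of $\gamma$. Hence, in both structures, $\gamma\vee\beta$ is equivalent to each of
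$$\exists\bar z.\ (\kappa\wedge\mathit{One}(z_m))\vee\beta,\tag{I}$$
$$\exists\bar z\,\exists t.\ U^\vee(z_m,t)\wedge\kappa\wedge\beta^t,\tag{II}$$
$$\exists\bar z\,\forall t.\ U^\wedge(z_m,t)\vee(\kappa\wedge\beta^t).\tag{III}$$

**Lemma 11.** *Suppose $T$ does not accept and $c\ge s(2s+1)$. Consider a prenex sentence whose matrix is a monotone combination of at most $s$ link atoms and at most $s$ conjunctions of $\tau_1$-atoms. If it is true in $A_c$, then it is true in $B_c$.*

*Proof.* At most $2s$ variables occur in link atoms. For any other variable $t$, the matrix is antitone in $\mathit{switch}\,t$, which can be chosen independently of the other components of $t$. So in both structures we may replace this switch by $0$ if $t$ is existential and by $1$ if $t$ is universal.

Each conjunction now consists of a visible condition, a cube of bundle atoms, and at most $2s$ formulas of the form "$\mathit{switch}\,t=0$ or a cube of bundle atoms". It is therefore a conjunction of at most $2s+1$ guarded lists. Apply Lemma 9. ∎

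## 7 Completing the Classification

Assume that $\Pi$ contains all prefixes and that $M$ is not tame. We reduce acceptance of $T$ to realizability for $[\Pi,M]$.

### 7.1 Decomposing a Class

*Schemes* are given by the grammar
$$S::=\bullet\mid S\wedge S\mid S\vee S\mid L_{p,q}(S).$$
Each scheme denotes a class of functions that is closed under projections. The scheme $\bullet$ denotes the variables and constants. The connectives combine one member of each operand. The class $L_{p,q}(S)$ is the closure of $S$ under conjunction with clauses of width $1,\dots,p$ and disjunction with cubes of width $1,\dots,q$.

**Lemma 12.** *If $\langle M\rangle$ does not contain all monotone functions, then it is a finite union of schemes.*

*Proof.* Take a grammar for $M$ with no useless nonterminals and with productions $X\to\bullet$, $X\to Y\wedge Z$ and $X\to Y\vee Z$. If $Y$ is reachable from $X$, then $\langle Y\rangle\subseteq\langle X\rangle$, since the surrounding context can be filled with constants. We use induction over the strongly connected components of the grammar. All nonterminals in a component define the same class $\mathcal K$.

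Consider the productions $X\to Y\wedge Z$ and $X\to Z\wedge Y$ with $X$ and $Y$ in the component. The class $\mathcal K$ is closed under conjunction with members of $\langle Z\rangle$, and hence with their prime clauses. If these clauses had unbounded width, $\mathcal K$ would contain every monotone function. So let $p$ be their largest width, or $0$ if there are none. Then every such $\langle Z\rangle$ is contained in $\mathrm{CNF}_p$. Define $q$ dually.

The productions whose right side avoids the component define a finite union of schemes $S_i$, by induction. The closure properties give $\bigcup_iL_{p,q}(S_i)\subseteq\mathcal K$. Induction on derivations gives the reverse inclusion. ∎

Write $\langle M\rangle$ as a union of schemes, none contained in another. Let $p(S)$ and $q(S)$ be the largest first and second subscripts in $S$, or $0$ if there are none. A scheme with $p(S)=q(S)=0$ is a single shape. Since $M$ is not tame, some scheme $S$ in the union has $p(S)+q(S)\ge1$ and equals no $\mathrm{CNF}_p$ or $\mathrm{DNF}_q$. Fix this $S$.

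The *generic formula* $g_N$ of $S$ uses each variable once. It puts a fresh variable at each $\bullet$ and unfolds each $L_{p,q}(X)$ as
$$C_1\wedge(D_1\vee(C_2\wedge\cdots\wedge(D_N\vee g_N(X))\cdots)).$$
Each *layer* $C_i$ is a conjunction of $N$ clauses of width $p$, and each layer $D_i$ is a disjunction of $N$ cubes of width $q$. Layers of width $0$ are omitted. The unfolding may start with either kind of layer, so the notion is self-dual.

We have $g_N\in S$, and every member of $S$ is a projection of $g_N$ for all large $N$. Hence, for large $N$, the formula $g_N$ belongs to no other scheme in the union.

### 7.2 Forcing the Matrix

Regard the variables of $g_N$ as relation symbols. The *pattern* of a matrix is the Boolean function obtained by replacing each atom with its symbol. On a one-element structure, a sentence evaluates its pattern.

To *prune* $g_N$, choose some symbols to keep. In each maximal subformula with no kept symbol, fix all symbols to the neutral value of the parent connective. In the resulting formula $h$, kept parts are joined by the connective at their lowest common ancestor.

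An *instance* of $h$ is a matrix obtained by giving arguments to the symbols. Each clause or cube of a layer may be repeated with different arguments.

**Lemma 13.** *Let $h$ be a pruning of $g_N$, with $N$ large. From a sample $\mathcal S$ over the symbols of $h$, one can compute a sample $\mathcal S^+$ over the symbols of $g_N$ with the following properties.*

1. *If $\mathcal S$ has a prenex separator whose matrix is an instance of $h$, then $\mathcal S^+$ has a separator in $[\Pi,M]$.*
2. *If $\mathcal S^+$ has a separator in $[\Pi,M]$, then $\mathcal S$ has a prenex separator whose matrix lies in $S$ and has pattern $h$.*

*Proof.* Expand each structure by interpreting each fixed symbol as full or empty, according to its value. Add all one-element structures, labeled by $g_N$.

For (1), restore the pruned parts with arbitrary arguments. The matrix then lies in $S$ and has pattern $g_N$.

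For (2), a separator must have pattern $g_N$. The pattern is a projection of the matrix, so the matrix lies in no other scheme of the union, and hence lies in $S$. Replace the atoms of fixed symbols by their constant values. ∎

We now describe the samples $\mathcal S$. Call each clause or cube of a layer a *block*. For a signature $\tau$, a *$\tau$-group* consists of one clause block for each $R\in\tau$.

- To *activate* a group, interpret the first symbol of the block for $R$ as $R$, and its other symbols as empty.
- To *neutralize* a block, interpret each of its symbols as full or empty, in any way that makes a clause block true or a cube block false.

In each case below, $h$ contains a conjunction $H$ of $n_0$ groups from one layer. A *setting* activates one of these groups, neutralizes all other blocks of $H$, and interprets the rest of $h$ as specified in that case. For every setting, $\mathcal S$ contains the corresponding structure on $A_c$ as a positive example and the one on $B_c$ as a negative example.

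Given a conjunction of $\tau$-atoms that uses every symbol of $\tau$, place a copy of it in each group. The result is an instance of $H$ that is equivalent to this conjunction under every setting. This will give a separator when $T$ accepts. When $T$ does not accept, we take an arbitrary matrix in $S$ with pattern $h$ and find one setting under which Lemma 9 or Lemma 11 applies.

In each case we specify a number $s\ge1$ that depends only on $S$. We take $c=s(2s+1)$ and $n_0=s\max(p(S),q(S))+1$, and then choose $N$ large enough. None of these numbers depends on $T$.

### 7.3 Schemes with Both Kinds of Layer

Suppose $p=p(S)\ge1$ and $q=q(S)\ge1$. Choose a clause layer of width $p$ and a cube layer of width $q$. By duality, assume that they are joined by $\vee$. Prune to
$$h=(\text{$n_0$ cube blocks joined by }\vee)\ \vee\ H,$$
where $H$ consists of $\tau_0$-groups. A setting also activates one cube block, by interpreting its first symbol as $\mathit{Diff}$ and its other symbols as full. It neutralizes the other cube blocks.

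If $T$ accepts, copy $\gamma$ into each cube block and $\beta$ into each group. By Lemma 8, this gives a separator whose matrix is an instance of $h$.

Suppose $T$ does not accept. A *list* is built from a constant by *steps*, each of which conjoins a clause of width at most $p$ or disjoins a cube of width at most $q$. If $\Lambda[\cdot]$ is a sequence of steps, then
$$\Lambda[X]=\Lambda[\bot]\vee(\Lambda[\top]\wedge X).$$
So every member of $S$ is a monotone combination of at most $s$ lists, for some $s$ depending only on $S$.

Call a step *pure* if it is a clause containing all symbols of a clause block, or a cube containing all symbols of a cube block. By the width bounds, a pure step has one atom for each symbol of that block and no other atoms.

We neutralize some blocks, treating the lists in turn. A step is *passed* if it is a clause with a symbol already made full, or a cube with a symbol already made empty. In the current list, find the outermost impure step that is not passed, if there is one. Neutralize the remaining blocks that it meets so that the step is false, if it is a clause, or true, if it is a cube.

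This is always possible. An impure clause misses a symbol of every clause block, and we make that symbol full. We make the cube blocks that it meets entirely empty. The case of a cube is dual. The chosen step now ends the list, and all impure steps outside it are passed.

We have neutralized at most $s\max(p,q)<n_0$ blocks. Activate an untouched group and an untouched cube block, and neutralize everything else. Pure steps from inactive blocks are passed. Pure steps from active blocks disjoin a $\mathit{Diff}$ atom or conjoin a bundle atom. So every list has become a guarded list. By Lemma 9, the sentence fails to separate the two examples for this setting.

### 7.4 Schemes with One Kind of Layer

By duality, it remains to treat $q(S)=0$. For $p\ge1$ we have $L_{p,0}(X)=\mathrm{CNF}_p\wedge X$. So we can view $S$ as an $\wedge/\vee$ tree whose leaves are $\bullet$, of width $1$, or $\mathrm{CNF}_p$, of width $p$.

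A *row* is a maximal set of leaves, any two of which have $\vee$ as their lowest common ancestor. Its width is the sum of the widths of its leaves. A row is *large* if it has a CNF leaf. Let $s$ bound the number of leaves and the number of rows.

Write the function at each leaf of a matrix in $S$ as a set of clauses, with at most one clause at a $\bullet$. The constant $\top$ is the empty set, and $\bot$ is the set containing the empty clause. A *selection* for a row is the union of one clause from each of its leaves. By distributivity, the matrix is the conjunction of all selections of all rows. Consequently:

> $(\ast)$ If the matrix has pattern $h$, then the symbols of every selection include a prime clause of $h$.

Let $W$ be the largest width of a large row. Let $p$ be the largest width of a CNF leaf in a large row of width $W$. Put $r=W-p$. The formula $H$ will come from a layer of width $p$. As before, a clause is *pure* if it consists of one atom for each symbol of a block of $H$.

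**Case $r=0$.** Some $\mathrm{CNF}_p$ leaf is a row by itself, so it is joined to every other leaf by $\wedge$. Since $S\ne\mathrm{CNF}_p$, some row has width $Z>p$. That row is not large. Prune to
$$h=(U_1\vee\dots\vee U_Z)\wedge H,$$
where $H$ consists of $\tau_1$-groups. Interpret $U_1$ as $U^\vee$ and the other $U_i$ as empty. If $T$ accepts, then (II) gives a separator whose matrix is an instance of $h$.

Suppose $T$ does not accept, and take a matrix in $S$ with pattern $h$. Selections of large rows have width at most $p<Z$, so they are pure by $(\ast)$. The other rows involve only the at most $s$ atoms at $\bullet$ leaves. Activate a group that none of these atoms mentions, and neutralize the other blocks. The matrix becomes a monotone combination of at most $s$ link atoms and one conjunction of $\tau_1$-atoms. Lemma 11 applies.

**Case $r\ge1$.** Consider the rows of width $W$ that have a $\mathrm{CNF}_p$ leaf. We prune to one of them and obtain $h=h_0\vee H$, as follows.

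(a) If one of these rows has a second CNF leaf, use that row. Let $H$ consist of $\tau_0$-groups. From the second leaf, keep one $\{\mathit{Zero},\mathit{Acc},\mathit{One}\}$-group, which is always active. From each remaining leaf, keep one clause and interpret its symbols as empty. If $T$ accepts, (I) gives a separator whose matrix is an instance of $h$.

(b) Otherwise $h_0=U_1\vee\dots\vee U_r$. Let $H$ consist of $\tau_1$-groups. Interpret $U_1$ as $U^\wedge$ and the other $U_i$ as empty. If $T$ accepts, (III) gives a separator whose matrix is an instance of $h$.

Call the symbols of $h_0$ *side symbols*. In both subcases, each prime clause of $h$ consists of $r$ side symbols and one block of $H$.

Suppose $T$ does not accept, and take a matrix in $S$ with pattern $h$. Call a row *local* if some block of $H$ occurs in all its selections. A row that is not large has at most one selection, so it is local by $(\ast)$.

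We claim that every nonlocal row has the form
$$(\text{a formula in side atoms})\ \vee\ (\text{a conjunction of pure clauses}).$$
A nonlocal row is large. By $(\ast)$, it has width exactly $W$, and each selection consists of exactly $r$ side atoms and one pure clause. Some two selections use different blocks. Changing one leaf at a time, we find two such selections that differ at a single leaf.

Distinct blocks are disjoint, so the clauses chosen at the other leaves contain only side atoms. The exceptional leaf therefore has two clauses that contain whole blocks. It is a CNF leaf of width at least $p$, and hence exactly $p$ by the choice of $p$. So the clauses chosen at the other leaves supply all $r$ side atoms.

Combining those clauses with any clause of the exceptional leaf shows that this clause is pure. Combining a pure clause with any choices at the other leaves shows that those leaves contain only side atoms. This proves the claim.

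Choose one witnessing block for each local row. Activate a group that contains none of these at most $s$ blocks, and make all symbols of the other groups of $H$ full. Every local row becomes true.

In subcase (a), each nonlocal row becomes a guarded list, and Lemma 9 applies. In subcase (b), a nonlocal row has width $W$ and a $\mathrm{CNF}_p$ leaf, so all its other leaves are $\bullet$. There are thus at most $s$ link atoms in total, and Lemma 11 applies.

In every case, Lemma 13 shows that $\mathcal S^+$ has a separator in $[\Pi,M]$ exactly when $T$ accepts. The signature does not depend on $T$. Together with Theorem 5, this proves Theorem 2. ∎

## 8 Further Results and Discussion

### 8.1 Negation and Equality

We now allow all literals, including equalities and disequalities, and all prefixes. A matrix is in *$k$-term DNF* if it is a disjunction of at most $k$ cubes, and in *$k$-clause CNF* if it is a conjunction of at most $k$ clauses. Following Koenig et al. [2022], it is in *$k$-term pseudo-DNF* (pDNF) if it is a disjunction of one clause and at most $k-1$ cubes. Thus 2-term pDNF is an implication between two cubes.

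**Theorem 14.** *For prenex sentences with negation, equality and arbitrary prefixes, realizability for each of $k$-term DNF, $k$-clause CNF and $k$-term pDNF is decidable if $k=1$. For each $k\ge2$ it is undecidable, even over a fixed signature.*

*Proof.* For $k=1$, add all literals as relations and apply Theorem 5. Let $k\ge2$. Negation reduces DNF to CNF, so we treat DNF and pDNF.

*The sample.* Obtain $A$ and $B$ from $A_1$ and $B_1$ by replacing each element with three *twins*, which the relations do not distinguish. Add empty relations $P_i,P_i'$ for $3\le i\le k$. Let
$$g=g_1\ \vee\ \bigwedge_{R\in\tau_0}R\ \vee\ \bigvee_{i=3}^k(P_i\wedge P_i'),$$
where $g_1=\mathit{Zero}\wedge\mathit{Acc}\wedge\mathit{One}$ for DNF and $g_1=\mathit{Diff}$ for pDNF. The signature consists of the symbols of $g$. The sample has $A$ positive, $B$ negative, and all one-element structures labeled by $g$.

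If $T$ accepts, then Lemma 8 and (I) give a separator, after adding the cubes $P_i\wedge P_i'$. Suppose that $T$ does not accept and that a separator exists.

*The form of the matrix.* Identify a one-element structure with the set of its nonempty relations. Each literal of the pDNF clause is false in the empty set and in every negative singleton. So it is a $\mathit{Diff}$ atom or a disequality.

Call a term of $g$ *long* if it has at least two symbols. Each long term $m$ is a positive example, so it satisfies some cube $C_m$. This cube has no disequalities. Its positive symbols are exactly those of $m$, because proper subsets of $m$ are negative. The cubes $C_m$ therefore exhaust the available cubes. Moreover, $C_m$ cannot negate a symbol $R$ of another long term, since the positive example $m\cup\{R\}$ would then falsify the matrix.

Now consider a disequality in the pDNF clause between distinct variables. If the later variable is existential, Eve wins in $B$, which is impossible. If it is universal, we can substitute the earlier variable for it and drop the disequality. Thus on $A$ and $B$ the separator is equivalent to a prenex sentence with matrix
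$$(\nu_1\wedge E_1)\ \vee\ (\nu_2\wedge\beta\wedge E_2).$$
Here $\nu_1,\nu_2$ are visible conditions, $E_1,E_2$ are sets of equalities, and $\beta$ is a conjunction of step atoms. Twin indices do not count as visible.

*Handling equalities.* Call a set of equalities *copyable* if, in each equivalence class that it generates, every variable except the first is existential. Adam can falsify a set that is not copyable by his choice of one twin index. With three twins he can do this for two sets at once.

Let the variables be $v_1,\dots,v_n$ in prefix order. Let $F_i$ consist of the equalities among $v_1,\dots,v_i$ that follow from $E_1$. For each $0\le i\le n$, one of the following holds.

- $(a_i)$ Adam can make $\beta\wedge E_2\wedge F_i$ false in $A$ by choosing only hidden parts and twin indices.
- $(b_i)$ Eve can choose hidden parts and twin indices so that they are constant on each class of $E_2\cup F_i$ and $\beta$ is true in $B$.

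Indeed, if $E_2\cup F_i$ is not copyable, then $(a_i)$ holds. Otherwise, replace each variable of $\beta$ by the first variable of its class and apply Lemma 7. Alternative (1) gives $(a_i)$. Alternative (2) gives $(b_i)$, with Eve copying within classes.

As in Lemma 9, Eve plays in $B$ while simulating her winning strategy in $A$, with equal visible parts. If no $(a_i)$ holds, she follows $(b_n)$. Any disjunct that is true in $A$ is then true in $B$.

Otherwise let $i$ be least such that $(a_i)$ holds. She lets the simulated Adam follow $(a_i)$, and also falsify $E_1$ if it is not copyable. If $i=0$, the first disjunct must hold in $A$, and she wins in $B$ by copying along $E_1$. If $i>0$, she follows $(b_{i-1})$ on $v_1,\dots,v_{i-1}$ and then inspects the value of $v_i$ in $A$.

- Suppose $E_1$ is copyable and $F_i$ holds in $A$. Then the second disjunct will fail in $A$, so the first will hold. She has respected $F_{i-1}$ so far, and copies along $E_1$ from now on. The first disjunct holds in $B$.
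- Otherwise the first disjunct will fail in $A$, so the second will hold. She continues with $(b_{i-1})$, and the second disjunct holds in $B$.

So the sentence is true in $B$, a contradiction. ∎

**Corollary 15.** *For every undecidable class in Theorem 2 or Theorem 14, no computable function of a realizable sample bounds the least alternation of a separator in the class.*

*Proof.* Such a bound, together with Theorem 4, would decide realizability. ∎

### 8.2 Open Problems

Theorem 2 does not classify non-prenex grammars of unbounded alternation. With built-in negation and equality, we have classified only the three families of Theorem 14. The reductions in §7 and §8.1 use one-element examples, and we make no claim about samples that exclude them. The exact complexity of Problem 2 for each fixed $d$ also remains open.

## 9 Related Work

*Learning with Grammars.* Krogmeier and Madhusudan [2022] introduced the grammar-restricted problem studied here. They later extended their method to languages whose expressions can be evaluated with memory bounded by the structure [2023]. Theorem 4 reduces to their algorithm. Our lower bounds show that, for the undecidable classes, no other method can remove the variable bound. Benedikt and Mansutti [2026] study a different problem, that of fitting the parameters of a fixed formula over an infinite structure.

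*Quantified Separators.* Koenig et al. [2020] solve separation with a bounded number of quantifiers by reduction to SAT. Koenig et al. [2022] introduce pDNF and search over prefixes. Theorem 14 shows that, for two or more terms, a search over all prefixes has no complete test for giving up.

*Model Containment.* Separating one structure from another is the complement of model containment. Chen et al. [2015] characterize containment for quantified conjunctions by surjective homomorphisms from powers. Madelaine and Martin [2018] characterize it for positive equality-free logic by surjective hypermorphisms. The tame cases rest on their ideas. Their fragments are defined by the permitted connectives and quantifiers, so the intermediate classes considered here do not arise. Our organization by syntactic classes follows the tradition of the classical decision problem [Börger et al. 1997], which concerns satisfiability.

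*Undecidability over Finite Domains.* Loader [2001] proved that $\lambda$-definability in finite models is undecidable. Closer to our proof, Anantharaman et al. [2005] proved that universality of term-DAG automata is undecidable. Filipe et al. [2022] deduced that it is undecidable whether a finite nondeterministic logical matrix has a theorem. Caleiro et al. [2024] present a direct reduction that represents numbers by finitely many nondeterministic values. Our pointers play a similar role, and their arrangement in levels adapts the nested counters of Stockmeyer [1974]. To our knowledge, the passage from such programs to relational separability, the gap in Lemmas 8 and 9, and the classification are new.

## 10 Conclusion

For negation-free, equality-free prenex classes given by prefixes and matrix shapes, we have determined exactly when learning remains decidable without a bound on variables. Either alternation is bounded, or the matrices are tame. The formats used in invariant inference, with negation and equality, are undecidable from two terms or clauses onward. A complete learner for these formats must restrict its prefixes, and a bound on alternation is enough.
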